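# NEARLY MINIMAX KIEFER-WOLFOWITZ PROCEDURES FOR SYMMETRIC CONCAVE REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let $M(x)$ be a concave regression function of $d\ge20$ variables which is symmetric about an unknown point $\theta$ of the unit ball and decreases at most quadratically. Neither smoothness nor strict concavity is assumed. Suppose that $n\ge d^6$ observations with sub-Gaussian errors may be taken sequentially in the ball of radius $\rho$, where $2\le\rho\le\infty$, and put $k=\min(\rho,\sqrt d)$.

Up to powers of $\log n$, we show that the minimax expected value of $M(\theta)-M(x)$ at the final estimate is $d^{5/4}(kn)^{-1/2}$, and that the minimax expected sum of this quantity over the $n$ observations is $d^{4/3}k^{-1/3}n^{1/2}$. On the whole space the two rates are thus $dn^{-1/2}$ and $d^{7/6}n^{1/2}$. We also find, to the same accuracy, the trade-off between the two criteria. The rates are attained by procedures of the Kiefer-Wolfowitz type whose span is a matrix learned from the data.

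**2. Introduction.** For each $x\in\mathbb R^d$ let $H(y\mid x)$ be a distribution function with mean $M(x)$. Suppose that $M$ has a maximum at $\theta$, and write $f(x)=M(\theta)-M(x)$. A *procedure* selects points $x_1,\dots,x_n$ with $|x_i|\le\rho$, observes at $x_i$ a fresh variable $y_i$ with distribution $H(y\mid x_i)$, and ends by naming an estimate $\hat\theta$. Each choice may depend on the earlier observations and on independent randomization. We judge a procedure by its *error* and its *total loss*,

$$b_n=Ef(\hat\theta),\qquad B_n=E\sum_{i=1}^nf(x_i),$$

also known as the simple and the cumulative regret.

For $d=1$, Kiefer and Wolfowitz [9] proposed moving from $x$ in the direction indicated by two observations at $x\pm c$. In general the span $c$ must shrink, because $M(x+c)-M(x-c)$ need not vanish at $\theta$. Derman [4], in order to treat the parabola, assumed that this difference lies between two positive multiples of $c(\theta-x)$, and obtained estimates converging almost as fast as $n^{-1/2}$. For continuous $M$ his assumption implies $M(\theta+c)=M(\theta-c)$ for small $c$. The influence of such symmetry in one variable was examined further by Burkholder [2] and Sacks [13]. We ask what symmetry is worth when $d$ is large and the maximum may be a corner, a ridge or a plateau.

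For general concave functions the dependence on $d$ is not known. Apart from logarithms, and for large $n$, the Newton methods of Lattimore and György [10] and of Fokkema, van der Hoeven, Lattimore and Mayo [6] give $B_n\le d^{3/2}n^{1/2}$. On a ball, Obozov, Dvinskikh and Gasnikov [11] obtain $b_n\le d^{1.354}n^{-1/2}$, and they report the bound $B_n\le d^{1.409}n^{1/2}$ of Peng and Wu. Rajaraman and Han [12] proved that the exponents of $d$ in $b_n$ and $B_n$ cannot be less than $5/4$ and $4/3$, whether or not the observations are confined to a ball. The exponent $4/3$ is attained in [12] for the parametric family used there. The exponent $5/4$ is attained in [11] when suitable level sets have polynomially many facets, or are uniformly curved after an affine change of variables.

We shall show that, in the setting of the Summary, $5/4$ and $4/3$ are the true exponents for the whole symmetric class when $\rho=2$. As $\rho$ increases to $\sqrt d$ they fall to $1$ and $7/6$, which is below what is possible without symmetry, and after that they remain fixed. We do not settle the problem for functions which are not symmetric, and we make no effort to reduce the logarithmic factors or the requirement $n\ge d^6$.

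Our procedure has two stages. The first is a Newton method of the kind used in [6] and [10], with the estimates of Bakhtiari, Jamieson, Lattimore and Ratliff [1]. The second is the random-direction method analysed by Flaxman, Kalai and McMahan [5]. The plan of learning the shape of $M$ coarsely and then using it at a finer scale appears in [11] and [12]. The new point is that symmetry lets the first stage confine $\theta$ to an ellipsoid whose radius, in units of the span, is about $\sqrt d/k$. The corresponding radius in [1] is about $d$. For the lower bounds we modify the construction of [12], and we give a separate proof which covers every $\rho$ and both criteria at once.

We shall use the following inequality of Freedman [7].

LEMMA. *Let $\xi_1,\dots,\xi_T$ be martingale differences with $|\xi_j|\le h$, whose conditional variances have sum at most $v$. Then for $x>0$,*

$$P\Big\{\max_{t\le T}|\xi_1+\dots+\xi_t|\ge x\Big\}\le2\exp\Big\{-\frac{x^2}{2(v+hx)}\Big\}.$$

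For a matrix $C$ we write $\|C\|=(\operatorname{tr}C^\top C)^{1/2}$. Throughout, $2\le\rho\le\infty$ and $k=\min(\rho,\sqrt d)$.

**3. An Approximation Theorem.** Three conditions will be imposed.

CONDITION 1. *$M$ is concave on $\mathbb R^d$, and there is a point $\theta$ with $|\theta|\le1$ such that $M(\theta+u)=M(\theta-u)$ for all $u$.*

Such a point is necessarily a maximum.

CONDITION 2. *$f(x)\le1+|x-\theta|^2$ for all $x$.*

After scaling, these two conditions allow $f$ to be any nonnegative quadratic form in $x-\theta$, any norm of $x-\theta$, or any finite sum or maximum of such functions.

CONDITION 3. *$\int\exp\{t(y-M(x))\}\,dH(y\mid x)\le\exp(t^2/2)$ for all $x$ and all real $t$.*

THEOREM 1. *Let $n\ge\max(d^6,2)$ and*

$$d^{4/3}k^{-1/3}\le A\le d^{3/2}.\tag{1}$$

*There is a procedure, depending only on $d,n,\rho$ and $A$, such that whenever Conditions 1, 2 and 3 hold,*

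$$B_n\le K_1(\log n)^{12}A\sqrt n,\qquad b_n\le K_1(\log n)^{12}\frac{d^2}{\sqrt{kAn}}.\tag{2}$$

*Here $K_1$ is an absolute constant.*

For bounded $n$ it is enough to stay at the origin. We therefore suppose, for the rest of this section, that $n$ exceeds a sufficiently large absolute constant. Put $\ell=(\log n)^2$, and call a quantity *negligible* if it is $O(n^{-p})$ for every $p$, uniformly in the other parameters. Let

$$c=\frac{k}{\ell^2\sqrt d},\quad R=\frac2c,\quad T=\Big\lfloor\frac{A^2n}{4d^3}\Big\rfloor,\quad T'=\Big\lfloor\frac n2\Big\rfloor-T,\quad s=\frac1d\sqrt{\frac Ak},$$

$$a=\frac{R}{\ell^4\sqrt{dT}},\qquad\beta=\frac a{R\ell}=\frac1{\ell^5\sqrt{dT}},\qquad a'=\frac R{\sqrt{d\ell T'}}.$$

From (1), $1\le k\le\sqrt d$ and $n\ge d^6$ we have

$$2\ell^2\le R\le2\ell^2\sqrt d,\quad T\ge\tfrac15d^5n^{1/18},\quad T'\ge\tfrac15n,\quad d^{-2/3}\le s\le1.\tag{3}$$

A *step from $Z$ with span $C$* consists of drawing a standard normal vector $U$ and taking one observation at $Z$ and one at $Z+CU$. Let $D$ be the first observation minus the second. Then

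$$D=f(Z+CU)-f(Z)+\zeta,$$

where, given $U$ and the past, $\zeta$ has mean zero, variance at most 2, and $P\{|\zeta|>x\}\le2\exp(-x^2/4)$. Let $\Pi_C$ denote projection on the unit ball with respect to the norm $|C^{-1}x|$.

The first stage starts with $Z_1=0$ and $C_1=cI$. For $t=1,\dots,T$ we take a step from $Z_t$ with span $C_t$, put $\Delta_t=D_t(U_tU_t^\top-I)$, and set

$$C_{t+1}=C_t(I+\beta\Delta_t)^{-1/2},\qquad Z_{t+1}=\Pi_{C_{t+1}}(Z_t-aD_tC_tU_t).\tag{4}$$

For the second stage we draw $J$ uniformly from $1,\dots,T$ and put $C=C_J$, $Z'_1=Z_J$. For $t=1,\dots,T'$ we take a step from $Z'_t$ with span $sC$, and set

$$Z'_{t+1}=\Pi_C(Z'_t-a'D'_tCU'_t).\tag{5}$$

The estimate $\hat\theta$ is the mean of $Z'_1,\dots,Z'_{T'}$.

The procedure is abandoned if the two points of a step would be more than $k/2$ apart, or if some $\beta\Delta_t$ has an eigenvalue outside $[-\frac12,\frac12]$. In that case $\hat\theta=0$. Any unused observations are taken at the origin. Every observation is therefore taken in the ball of radius $1+k/2\le\rho$, on which $f\le8d$.

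For a point $z$ and an invertible matrix $C$, write $X=z+CU$ and

$$F=Ef(X),\quad g=E[f(X)U],\quad\Gamma=E[f(X)(UU^\top-I)],\quad w=C^{-1}(z-\theta).$$

LEMMA 1. *Suppose Conditions 1 and 2 hold, and that $|z|\le1$, $\|C\|\le k$, $|w|\le R$. Then $\Gamma$ is nonnegative definite, $g\cdot w\ge0$, and*

$$\max\{f(z),\,Ef(\theta+CU)\}\le F\le g\cdot w+\operatorname{tr}\Gamma,\tag{6}$$

$$\operatorname{tr}(C^{-\top}\Gamma C^{-1})\le16k\|C^{-1}\|,\tag{7}$$

$$\frac{w^\top\Gamma w}{R\ell}\le g\cdot w+\frac1n.\tag{8}$$

PROOF. The function $\Phi(u)=Ef(z+C(u+U))$ is smooth and convex, and its value, gradient and Hessian at $0$ are $F$, $g$ and $\Gamma$. By Condition 1 it is symmetric about $-w$, so it has a minimum there. This and Jensen's inequality give the first two assertions and the left side of (6).

Integration by parts gives $g=E[C^\top\nabla f(X)]$ and $\Gamma=E[C^\top\nabla f(X)U^\top]$. The right side of (6) follows on taking expectations in

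$$f(X)\le\nabla f(X)\cdot(X-\theta)=C^\top\nabla f(X)\cdot(w+U).$$

If we move from $x$ a distance $1+|x-\theta|$ in the direction of the gradient, convexity and Condition 2 show that $|\nabla f(x)|\le4(1+|x-\theta|)$. Hence $E|\nabla f(X)|^2\le(16k)^2$. The left side of (7) equals $E[\nabla f(X)\cdot C^{-\top}U]$, so (7) follows from Schwarz's inequality.

For (8) we may take $w\ne0$. Let $\psi(t)=\Phi(-tw/|w|)$. Then $w^\top\Gamma w=|w|^2\psi''(0)$. Since $\psi'(|w|)=0$,

$$g\cdot w=|w|\int_0^{|w|}\psi''(t)\,dt.\tag{9}$$

If $\psi''(0)\le n^{-2}$, the left side of (8) is at most $Rn^{-2}\le1/n$. Suppose that $\psi''(0)>n^{-2}$. The function $\psi$ is the convolution of a convex function with the standard normal density. Hence $h(t)=\exp(t^2/2)\psi''(t)$ is the Laplace transform of a positive measure, and $\log h$ is convex. With $v=w/|w|$, Condition 2 gives

$$\psi''(-1)=E[((v\cdot U)^2-1)f(X+Cv)]=O(d),$$

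so that $h(-1)\le n$. Therefore $h(t)\ge h(0)\{h(0)/h(-1)\}^t\ge h(0)n^{-3t}$ for $t\ge0$. In particular $\psi''(t)\ge\frac12\psi''(0)$ for $0\le t\le2/\ell$. Restricting the integral in (9) to $0\le t\le2|w|/(R\ell)$ proves (8).

We write $F_t,g_t,\Gamma_t,w_t$ for these quantities when $z=Z_t$ and $C=C_t$.

LEMMA 2. *Suppose Conditions 1, 2 and 3 hold. Except on an event of negligible probability, the first stage is completed, $|w_t|\le R$ and $\|C_t\|\le2k/\ell^2$ for all $t\le T$, and*

$$\sum_{t=1}^TF_t\le4\ell^6d^{3/2}\sqrt T.\tag{10}$$

*The expected total loss of the first stage is at most $9\ell^6d^{3/2}\sqrt T$.*

PROOF. Let $\tau$ be the largest $t\le T$ such that the procedure reaches step $t$ and, for every $j\le t$,

$$|w_j|\le R,\qquad\|C_j\|\le2k/\ell^2,\qquad F_1+\dots+F_j\le T/d.\tag{11}$$

The second inequality implies $F_j\le5+\|C_j\|^2\le6d$. Since $|w_1|\le R/2$ and $\|C_1\|=k/\ell^2$, we have $\tau\ge1$. The event $\{j\le\tau\}$ is determined before $U_j$ is drawn. For the analysis we imagine that $D_j$ is observed even if the procedure is abandoned at step $j$. The conditional means of $D_jU_j$ and $\Delta_j$ are then $g_j$ and $\Gamma_j$.

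Let $N_j$ stand for any one of the four matrices

$$\frac{w_jw_j^\top}{R^2},\qquad\frac{C_j^\top C_j}{\|C_j\|^2},\qquad\frac{C_j^{-1}C_j^{-\top}}{\|C_j^{-1}\|^2},\qquad\frac Id.\tag{12}$$

For $j\le\tau$ each is nonnegative definite with trace at most 1. By convexity, the conditional mean of $\exp(U_j^\top N_jU_j/4)$ is at most $\sqrt2$. Call step $j$ *regular* if $|\zeta_j|\le\ell$ and $U_j^\top N_jU_j\le\ell$ for all four choices, and let $\chi_j$ be the indicator of this event. The conditional probability that $\chi_j=0$ is negligible.

At a regular step $j\le\tau$ we have $|C_jU_j|\le k/2$, $|U_j|^2\le\ell d$ and $|D_j|\le8d+\ell$. By (3), the procedure is not abandoned at such a step. Also

$$\chi_jD_j^2\le2\zeta_j^2+16d\{f(Z_j+C_jU_j)+f(Z_j)\},\tag{13}$$

and the right side has conditional mean at most $4+32dF_j$. By (11), these means have sum at most $36T$ over $j\le\tau$.

We claim that, except with negligible probability, every step up to $\tau$ is regular and, for all $t\le\tau$,

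$$\Big|\sum_{j\le t}\operatorname{tr}N_j(\Delta_j-\Gamma_j)\Big|\le\ell^3\sqrt T,\quad\Big|\sum_{j\le t}(D_jU_j-g_j)\cdot w_j\Big|\le R\ell^3\sqrt T,\quad\sum_{j\le t}D_j^2\le\ell T.\tag{14}$$

Indeed, $\chi_j\operatorname{tr}N_j\Delta_j$ and $\chi_jD_jU_j\cdot w_j/R$ are at most $\ell\chi_j|D_j|$ in absolute value. Center them, stop at $\tau$, and apply Freedman's inequality with $h=\sqrt T$, $v=36\ell^2T$ and $x=\frac12\ell^3\sqrt T$. Omitting $\chi_j$ changes their conditional means by negligible amounts, because the untruncated variables have conditional second moments $O(d^2)$. For the last assertion treat $\chi_jD_j^2$ in the same way, with $h=(8d+\ell)^2$, $v=36hT$ and $x=T$.

We now argue on the event just described, with $t\le\tau$ fixed, and use the four matrices (12) in turn.

First, projection does not increase the distance from $\theta$, so that

$$\begin{aligned}|w_{j+1}|^2&\le(w_j-aD_jU_j)^\top(I+\beta\Delta_j)(w_j-aD_jU_j)\\&\le|w_j|^2+\beta w_j^\top\Delta_jw_j-2aD_jU_j\cdot w_j+4a^2d\ell D_j^2.\end{aligned}$$

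Here we used $\Delta_jU_j=D_j(|U_j|^2-1)U_j$ and $\beta|U_j\cdot w_j|\le a$. By (8), $\beta w_j^\top\Gamma_jw_j\le a\,g_j\cdot w_j+a/n$. Summing and using (14), we get

$$|w_{t+1}|^2+a\sum_{j\le t}g_j\cdot w_j\le\frac{R^2}4+a+3aR\ell^3\sqrt T+4a^2d\ell^2T\le R^2.\tag{15}$$

Second, $\Delta_j^2=D_j^2\{(|U_j|^2-2)U_jU_j^\top+I\}$. Hence $\operatorname{tr}N_j\Delta_j^2\le2d\ell^2D_j^2$ for every choice of $N_j$. Take the second choice. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le\frac12$, and $\operatorname{tr}N_j\Gamma_j\ge0$,

$$\log\frac{\|C_{t+1}\|^2}{\|C_1\|^2}\le\sum_{j\le t}\operatorname{tr}N_j(-\beta\Delta_j+2\beta^2\Delta_j^2)\le\beta\ell^3\sqrt T+4\beta^2d\ell^3T\le1.\tag{16}$$

Third, with the third choice of $N_j$,

$$\|C_{j+1}^{-1}\|^2=\|C_j^{-1}\|^2(1+\beta\operatorname{tr}N_j\Delta_j).$$

By (7), $\operatorname{tr}N_j\Gamma_j\le16k/n$ whenever $\|C_j^{-1}\|\ge n$. Since $\|C_1^{-1}\|<n$, there is a last $i\le t$ with $\|C_i^{-1}\|<n$. Then $\|C_{i+1}^{-1}\|^2\le\frac32n^2$. By (14), the steps $i+1,\dots,t$ increase $\log\|C_j^{-1}\|^2$ by at most $\beta(16k+2\ell^3\sqrt T)\le1$ in all. Thus $\|C_{t+1}^{-1}\|^2\le n^3$. Because $c\le1$, it follows that

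$$\sum_{j\le t}\log\det(I+\beta\Delta_j)=\log\frac{(\det C_1)^2}{(\det C_{t+1})^2}\le3d\log n\le d\ell.$$

Fourth, $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. Taking $N_j=I/d$ in (14), we obtain

$$\sum_{j\le t}\operatorname{tr}\Gamma_j\le\frac{d\ell}\beta+2\beta d^2\ell^3T+d\ell^3\sqrt T\le2\ell^6d^{3/2}\sqrt T.\tag{17}$$

Since $R^2/a\le2\ell^6d\sqrt T$, (6), (15) and (17) give $F_1+\dots+F_t\le4\ell^6d^{3/2}\sqrt T$. By (3) this is at most $T/d-6d$. Together with (15) and (16), this shows that (11) holds for $j=t+1$. Hence $\tau=T$, and (10) holds.

Finally, by (6) the conditional expected loss of a step $j\le\tau$ is at most $2F_j$. The exceptional event contributes a negligible amount, by (11) and the bound $8d$ on the loss of each observation. The lemma follows.

PROOF OF THEOREM 1. Condition on a first stage for which the conclusions of Lemma 2 hold, and on $J$. The second stage is then abandoned with negligible probability, so we may analyse (5) without that rule.

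Let $E_t$ denote conditional expectation before step $t$ of this stage. Put $w'_t=C^{-1}(Z'_t-\theta)$ and $F'_t=E_tf(Z'_t+sCU'_t)$. By convexity and (6),

$$Ef(\theta+sCU)\le sEf(\theta+CU)\le sF_J.$$

The convexity of $z\mapsto Ef(z+sCU)$ therefore gives

$$E_t[D'_tU'_t]\cdot w'_t\ge s(F'_t-sF_J).$$

The argument of (13), applied on the event that $|U'_t|^2\le\ell d$ and $|sCU'_t|\le k/2$, gives

$$E_t|D'_tU'_t|^2\le d\ell(5+32dF'_t),$$

since the complementary event contributes a negligible amount. By (3) and $n\ge d^6$ we have $32a'd^2\ell\le s$. Hence (5) yields

$$E_t|w'_{t+1}|^2\le|w'_t|^2-a'sF'_t+2a's^2F_J+5a'^2d\ell.$$

Summing, and using $|w'_1|\le R$, we find

$$\frac1{T'}\sum_{t=1}^{T'}EF'_t\le\frac{6R\sqrt{d\ell}}{s\sqrt{T'}}+2sF_J.$$

Average over $J$ by means of (10), and substitute the values of $R$, $s$ and $T$. Both terms on the right become $O(\ell^6d^2/\sqrt{kAn})$. By Jensen's inequality $f(\hat\theta)$ is at most the mean of the $F'_t$, which proves the bound for $b_n$.

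The expected loss of the second stage is at most $2\sum EF'_t=O(\ell^6d^2\sqrt{n/(kA)})$. This is $O(\ell^6A\sqrt n)$, because $kA^3\ge d^4$. By Lemma 2 the first stage also contributes $O(\ell^6A\sqrt n)$. The exceptional events contribute negligible amounts, and an odd last observation contributes at most 2. This proves (2).

**4. Optimality of the Rates.** For the lower bounds we specialize Condition 3.

CONDITION 4. *$H(y\mid x)$ is normal with mean $M(x)$ and variance 1.*

Let $d\ge20$ and $n\ge d^6$, and let $A$ satisfy (1). Put $m=\lfloor d/2\rfloor$, so that $m\ge10$ and $d\le3m$. Write $x=(u,v)$ with $u,v\in\mathbb R^m$, ignoring the last coordinate if $d$ is odd. With $\delta=10^{-5}$, let

$$r=\frac{\sqrt{kA}}d\le1,\qquad\lambda=\frac{\delta d^3}{kA\sqrt n}\le\delta.$$

Let $\iota=1$ if $\rho>\sqrt d$, and $\iota=0$ otherwise. For an $m\times m$ matrix $W$ of operator norm at most 4, and a vector $\mu$ with $|\mu|\le\frac15$, define

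$$G(x)=\{|v-Wu|^2+r^2(1+|u|^2-2\mu\cdot u)\}^{1/2},\qquad M(x)=-\lambda G(x)-\frac{\iota\lambda}k|u-\mu|^2.\tag{18}$$

As in [12], the function $G$ reveals little about $\mu$ except near the unknown subspace $v=Wu$. The added parabola makes it costly to learn $W$ from distant observations.

With $G_0^2=r^2(1-|\mu|^2)$ we have

$$G^2=|v-Wu|^2+r^2|u-\mu|^2+G_0^2.$$

Thus Condition 1 holds with $\theta=(\mu,W\mu)$. Since $G-G_0\le5|x-\theta|$, Condition 2 also holds.

Let $\eta(x)=1$ if $|u|\le k$ and $|v|\le6k$, and let $\eta(x)=0$ otherwise. For $|x|\le\rho$,

$$|u|^2\le\frac{2G^2}{r^2},\qquad\eta G^2\le r^2+\frac{13kf}\lambda,\qquad(1-\eta)|u|^2\le\frac{2kf}\lambda.\tag{19}$$

The first inequality is immediate from (18). If $\eta=1$, then $G\le12k$, and $G^2-G_0^2\le13k(G-G_0)$ gives the second. If $\eta=0$, then $\iota=1$. In that case either $|u|>k$ and $|u|^2\le2|u-\mu|^2$, or else $|u|\le k$ and $G-G_0\ge k$. This gives the third.

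We make $W$ and $\mu$ independent and random. Let $\varphi$ be the density of a matrix with independent $N(0,1/m)$ entries, and let $h(W)=\min\{1,(4-\|W\|_{\rm op})_+\}$. Give $W$ the density proportional to $h^2\varphi$. Under $\varphi$ the mean of $\|W\|_{\rm op}$ is at most 2 (see [3], Theorem II.13), so $\int h^2\varphi\ge\frac13$. Since $h$ is 1-Lipschitz, the score $S_0$ of this prior, that is, the gradient of its log density, satisfies

$$E\|S_0\|^2\le3\int\|2\nabla h-mhW\|^2\varphi\le3(8+2m^3)\le7m^3.$$

Give $\mu$ independent coordinates with density $\kappa^{-1}\cos^2(\pi t/2\kappa)$ on $|t|\le\kappa=1/(5\sqrt m)$. Its score $V_0$ satisfies $E|V_0|^2=25\pi^2m^2\le250m^2$. Expectations in the next lemma include these priors.

LEMMA 3. *Suppose Condition 4 holds with $M$ given by (18), and that a procedure satisfies $\bar B=E\sum f(x_t)\le A\sqrt n$. Then every point $\hat x$ determined by its observations and randomization satisfies*

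$$Ef(\hat x)\ge\frac{\delta}{3600}\,\frac{d^2}{\sqrt{kAn}}.$$

PROOF. Since $kA\ge d$, our choices give

$$\lambda k\bar B\le\delta d^3,\qquad n\lambda^2r^4=\delta^2d^2,\qquad n\lambda^2r^2\le\delta^2d^3.\tag{20}$$

We adjoin to the experiment a sequence of coin tosses, which will mark the directions in which much has been learned. Let $Q_0=I$. Write $x_t=(u_t,v_t)$, $G_t=G(x_t)$, $\eta_t=\eta(x_t)$, and

$$q_t=|Q_{t-1}u_t|^2,\qquad p_t=\lambda^2q_t\Big(\frac{r^4}{mG_t^2}+\frac{\eta_t}{m^2}\Big).\tag{21}$$

By (19), $p_t\le\frac12$. Given $W$, $\mu$ and the past, and independently of $y_t$, let $\xi_t=1$ with probability $p_t$ and $\xi_t=0$ otherwise. Put

$$Q_t=Q_{t-1}-\xi_tQ_{t-1}u_tu_t^\top Q_{t-1}/q_t.$$

Terms with $q_t$ or $p_t$ in a denominator are understood to vanish when $q_t=0$. The $Q_t$ are decreasing orthogonal projections. The number $\nu=\sum\xi_t=m-\operatorname{tr}Q_n$ satisfies $E\nu=E\sum p_t\le m$.

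By the *data up to time $t$* we mean the procedure's randomization and the pairs $(y_j,\xi_j)$, $j\le t$. Let $S_t$ and $V_t$ be the gradients, in $W$ and in $\mu$, of the logarithm of the joint density of $W$, $\mu$ and these data. The quantities $x_j,Q_j,q_j,\eta_j$ are functions of the data and are not differentiated. With $\zeta_t=y_t-M(x_t)$,

$$S_t-S_{t-1}=-\omega_t\frac{(v_t-Wu_t)u_t^\top}{G_t},\qquad V_t-V_{t-1}=-\omega_t\frac{r^2u_t}{G_t}+\frac{2\iota\lambda}k\zeta_t(u_t-\mu),\tag{22}$$

where

$$\omega_t=-\lambda\zeta_t+\frac{\xi_t-p_t}{p_t(1-p_t)}\,\frac{\partial p_t}{\partial G_t}.$$

We have $|\partial p_t/\partial G_t|\le2p_t/G_t$. Hence, given $W$, $\mu$ and the past, $\omega_t$ has mean zero and variance at most $\lambda^2+8p_t/G_t^2$. By (19), $E\sum|u_t|^2<\infty$, so $S_t$ and $V_t$ are square-integrable martingales.

For fixed data the joint density is a Lipschitz function of $(W,\mu)$ with compact support. The vector fields used below, and their divergences, are bounded. We may therefore integrate by parts for fixed data and then integrate over the data.

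Consider the vector field $\xi_t(v_t-Wu_t)(Q_{t-1}u_t)^\top/G_t^2$ in the variable $W$. Its divergence is

$$-\xi_tq_t\Big(\frac m{G_t^2}-\frac{2|v_t-Wu_t|^2}{G_t^4}\Big)\le-(m-2)\frac{\xi_tq_t}{G_t^2}.$$

Integrating by parts, as in the proof of Hardy's inequality, we obtain

$$(m-2)E\frac{\xi_tq_t}{G_t^2}\le E\frac{\xi_t|S_tQ_{t-1}u_t|}{G_t}.$$

Schwarz's inequality now gives

$$(m-2)^2E\frac{p_tq_t}{G_t^2}\le E\frac{\xi_t|S_tQ_{t-1}u_t|^2}{q_t}=E\|S_tQ_{t-1}\|^2-E\|S_tQ_t\|^2.\tag{23}$$

On the other hand, by (22),

$$E\|S_tQ_{t-1}\|^2\le E\|S_{t-1}Q_{t-1}\|^2+E[(\lambda^2+8p_t/G_t^2)q_t].\tag{24}$$

Put $X=E\sum p_tq_t/G_t^2$ and $Y=E\sum p_tG_t^2/q_t$. Summing (23) and (24) over $t$ gives

$$(m-2)^2X\le7m^3+\lambda^2E\sum q_t+8X.$$

By (19), (20) and (21), $\lambda^2E\sum q_t\le m^2E\nu+2\lambda k\bar B\le2m^3$. Since $(m-2)^2-8\ge m^2/2$, it follows that $X\le18m$. The same three formulas give

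$$Y\le\frac{n\lambda^2r^4}m+\frac{n\lambda^2r^2+13\lambda k\bar B}{m^2}\le400\delta m.$$

By Schwarz's inequality $(E\nu)^2\le XY\le m^2/4$. Thus $E\operatorname{tr}Q_n\ge m/2$.

It remains to show that $\mu$ is poorly known in the range of $Q_n$. From (22) and $|Q_tV_t|\le|Q_{t-1}V_t|$,

$$\begin{aligned}E|Q_nV_n|^2&\le250m^2+E\sum_t\Big\{2\Big(\lambda^2+\frac{8p_t}{G_t^2}\Big)\frac{r^4q_t}{G_t^2}+\frac{8\iota\lambda^2}{k^2}|u_t-\mu|^2\Big\}\\&\le250m^2+2mE\nu+17X+8\iota\lambda\bar B/k\le300m^2.\end{aligned}$$

Here we used $r^4/G_t^2\le25/24$, and the fact that $k^2=d$ when $\iota=1$.

Let $\hat\mu$ be the point of the ball of radius $\frac15$ nearest to the $u$-component of $\hat x$. The field $Q_n(\mu-\hat\mu)$ has divergence $\operatorname{tr}Q_n$ in $\mu$. Integration by parts and Schwarz's inequality, as in the van Trees inequality [8], give

$$E|\hat\mu-\mu|^2\ge\frac{(E\operatorname{tr}Q_n)^2}{E|Q_nV_n|^2}\ge\frac1{1200}.\tag{25}$$

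Since $|\hat\mu-\mu|\le1$ and $G_0\le r$,

$$f(\hat x)\ge\lambda\{(G_0^2+r^2|\hat\mu-\mu|^2)^{1/2}-G_0\}\ge\tfrac13\lambda r|\hat\mu-\mu|^2.\tag{26}$$

As $\lambda r=\delta d^2/\sqrt{kAn}$, the lemma follows from (25) and (26).

For a given procedure, let $b_n^*$ and $B_n^*$ be the suprema of $b_n$ and $B_n$ over all families satisfying Conditions 1, 2 and 4.

THEOREM 2. *There is an absolute constant $K_2>0$ such that, if $d\ge20$ and $n\ge d^6$, every procedure satisfies*

$$B_n^*\ge K_2\,d^{4/3}k^{-1/3}\sqrt n,\qquad b_n^*\ge K_2\frac{d^{5/4}}{\sqrt{kn}}.\tag{27}$$

*Moreover, if $A$ satisfies (1) and $B_n^*\le A\sqrt n$, then*

$$b_n^*\ge K_2\frac{d^2}{\sqrt{kAn}}.\tag{28}$$

PROOF. Lemma 3 with $\hat x=\hat\theta$ gives (28).

For the first part of (27), take $A=d^{4/3}k^{-1/3}$, so that $d^2/\sqrt{kA}=A$. If $B_n^*>A\sqrt n$ there is nothing to prove. Otherwise apply Lemma 3 to each of $x_1,\dots,x_n$ and add the results.

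For the second part, suppose first that $\rho\le\sqrt d$, and take $A=d^{3/2}$. For the functions (18), every admissible point then has $f\le12\lambda k$. Hence $\bar B\le12\delta A\sqrt n$ for any procedure, and Lemma 3 applies.

If $\rho>\sqrt d$, the assertion is that $b_n^*\ge K_2d/\sqrt n$. In this case take instead $M(x)=-\lambda(1+|u-\mu|^2)^{1/2}$, with $\lambda=m/\sqrt n$ and the same prior for $\mu$. Conditions 1 and 2 hold with $\theta=(\mu,0)$. Without any coin tosses, the score in $\mu$ satisfies $E|V_n|^2\le250m^2+n\lambda^2=251m^2$. The arguments of (25) and (26), with $Q_n=I$ and $r=G_0=1$, give $Ef(\hat\theta)\ge\lambda/753$. This completes the proof.

The two endpoints of (1) show that each bound in (27) is attained within a factor $O((\log n)^{12})$. By (28), the intermediate procedures of Theorem 1 are optimal in the same sense. In particular, apart from logarithms, a procedure whose total loss has the minimax order has a worst-case error at least $d^{1/12}k^{1/6}$ times the minimax error.
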